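# Disparate Treatment, Disparate Impact and the Optimal Regulation of Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

A firm screens applicants with an algorithm. It knows more than its regulator about who will succeed, and it may be prejudiced. Which regulation is best? Earlier work answers this question for particular instruments, such as bans on inputs. We optimize over all mechanisms, and the solution has the form of existing discrimination law. When the regulator has no data, the optimal mechanism bans disparate treatment, puts a linear price on disparate impact and leaves every potentially relevant proxy available. Under a flat prior on the proxy's true importance and with no ties among applicants, this holds exactly for additive prejudice of any size. When the regulator audits finitely many training records, we find the minimax mechanism and its exact loss $L$ in the limit of small prejudice. It is a quadratic fine on the average characteristics of those admitted, with weights given by a Lyapunov equation. Its loss satisfies $1/L\ge 1/L_{\rm ban}+1/L_{\rm quota}$. In a leading case this is an equality, and the mechanism monitors just two statistics: disparate treatment and disparate impact. In general, $j$ statistics come within a factor $1+1/(2j)$ of the optimum in any dimension. The lower bound is a Cramér–Rao inequality for incentive-compatible mechanisms.

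## 1 Introduction

A lender's algorithm puts heavy weight on a variable that is correlated with race. The variable may predict repayment, or the lender may be using it to avoid minority borrowers. The lender knows which, and its regulator does not. The law responds with two doctrines: it forbids the use of race (disparate treatment) and attaches liability to unequal outcomes (disparate impact). Economists have long doubted the first doctrine, since a blinded firm turns to proxies and ranks applicants less well.

Rambachan, Kleinberg, Ludwig and Mullainathan (2020), henceforth RKLM, cast this as a second-best problem. Their social planner can only ban characteristics, and their algorithmic audit reveals the true prediction function. They leave open what happens with other instruments and finite data. Until that is known, we cannot tell whether the law is well designed or what an audit is worth. A menu of licenses, a nonlinear fine or a randomized quota might do much better than any ban.

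In this paper, the planner may use any mechanism. We obtain three sets of results.

First, without an audit, nothing improves on the two doctrines. A ban on group membership, combined with a linear price on disparate impact, is optimal among all regulations. The ban alone is optimal among regulations without fines. The optimal decisions are unique, and no potentially relevant characteristic is banned, however good a proxy it is (Proposition 1).

Second, we solve the problem for audits of finite size (Proposition 2). The optimal regulation adds a quadratic penalty to the firm's objective, and we give its weights and its loss explicitly. Without data, the share of the loss that survives the best regulation is the $R^2$ from regressing group membership on the characteristics among marginal applicants. The planner's equity preference moves the price and the benchmark but not the penalty weights. This is a second-best counterpart of RKLM's equity irrelevance result.

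Third, the optimum is simple. In a leading case it penalizes only disparate treatment and disparate impact, and it passes from a ban to a quota as the audit grows (Proposition 3). In every case a few statistics are nearly enough (Proposition 4).

One constraint drives these results. If a regulation lets the group composition of admits respond to true information about a proxy, then it lets prejudice distort the use of that proxy by the same amount. This is an exact version of what RKLM call the flexibility tradeoff, and it applies to every mechanism.

The two main results cover different ground. Proposition 1 is exact, but it assumes additive prejudice and a flat prior. Proposition 2 covers every continuous prior on a finite-dimensional model and, with an audit, RKLM's multiplicative preferences. It is a limit result for small prejudice, and its optimality is minimax over distributions of prejudice with a given mean and variance.

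The closest work after RKLM also restricts the instrument. Blattner, Nelson and Spiess (2021) constrain a low-dimensional explanation of the algorithm, and Liang, Lu, Mu and Okumura (2024) garble its inputs. Lundberg (1991) and Chan and Eyster (2003) showed that blinding leads to inefficient use of proxies. That inefficiency is present here too, and our result is that it cannot be avoided. Section 4.4 discusses the connections to mechanism design and corrective taxation.

## 2 The Screening Decision and the Space of Regulations

### 2.1 Applicants and decision rules

There is a unit mass of applicants. Each has a group label $G\in\{0,1\}$, characteristics $W$ and possibly other recorded variables. Group $G=1$ is the disadvantaged group. The distribution of the recorded variables is public. We call $p(W)=\mathbb P(G=1\mid W)$ the *proxy*.

An applicant's expected outcome, given everything recorded, is a bounded function $\theta(W)$. Thus $W$ contains the variables that the planner cannot rule out as relevant, and group membership adds nothing to them, as in RKLM. Only the firm knows $\theta$.

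A *decision rule* $t$ maps the recorded variables to a probability of admission and fills a fixed capacity: $\mathbb E[t]=C\in(0,1)$. It is *blind* if it depends only on $W$. For a bounded valuation $v$ of applicants, write

$$\langle v,t\rangle=\mathbb E[vt],\qquad h(v)=\max_t\,\langle v,t\rangle .$$

### 2.2 Preferences

The planner and the firm value applicants at

$$v^*=\theta+\alpha\Gamma\qquad\text{and}\qquad v=\theta-d\,\Gamma .$$

Here $\alpha$ is the planner's equity preference and $d$ is the firm's privately known prejudice. Prejudice is *additive* if $\Gamma=G$, as in Becker (1957). It is *multiplicative* if $\Gamma=G\theta$, which gives RKLM's group weights. The planner's *loss* from a rule $t$ is

$$\ell=h(v^*)-\langle v^*,t\rangle\ \ge 0 .$$

### 2.3 Regulations

**Definition 1.** A *regulation* is a menu of pairs $(t,F)$, where $t$ is a decision rule and $F\in\mathbb R$ is a fine, together with a measurable choice by each type of firm of a pair that maximizes $\langle v,t\rangle-F$. The menu may depend on any data that the planner has seen. A regulation is *without fines* if $F=0$ throughout.

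Fines are transfers and do not enter the loss. Any mechanism with messages and randomization reduces to such a menu, because each strategy of the firm yields an expected rule and an expected fine.

**Example 1 (Lending).** A regulator can ban inputs, impose a quota, apply the four-fifths rule, sell permits to use certain variables, or ask for the lender's score and adjust it by group. Each of these is a regulation, as is any lottery over them.

**Remark 1.** As in RKLM, the regulation does not depend on outcomes observed after the firm chooses. With unlimited payments tied to such outcomes, the planner could make any prejudice negligible by raising the stakes.

## 3 Optimal Regulation without an Audit

### 3.1 The planner's uncertainty about the proxy

In this section prejudice is additive, $\alpha=0$ and the planner has no data. She does not know how much the proxy truly matters:

$$\theta_c=\theta_0+c\,p,\qquad c\in\mathbb R .$$

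The function $\theta_0(W)$ is bounded and otherwise arbitrary. Prejudice is independent of $c$ and has any distribution with bounded support. For $T\le\infty$, we evaluate a regulation by

$$\mathcal L_T=\int_{-T}^{T}\mathbb E_d[\ell(c,d)]\,dc .$$

Two numbers describe the environment. The first is the range of disadvantaged admissions that blind rules can produce:

$$\Lambda=\max_t\langle p,t\rangle-\min_t\langle p,t\rangle .$$

The second is the mass $m$ of the largest atom of the pair $(\theta_0(W),p(W))$. It is zero if either variable is continuously distributed, and small if there are many small cells.

**Definition 2.** The *ban with price $s$* permits every blind rule and no other, and sets $F=-s\langle G,t\rangle$.

Since capacity is fixed, this fine is an affine function of the gap between the two groups' admission rates. It is a price on disparate impact.

### 3.2 Characterizing the optimal regulation

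**Proposition 1.**

1. *The ban with price $s$ has $\mathcal L_\infty=\tfrac12\Lambda\,\mathbb E[(d-s)^2]$.*
2. *Taking the infimum over all regulations,*
$$\liminf_{T\to\infty}\ \inf\ \mathcal L_T\ \ge\ \tfrac12(\Lambda-m)\operatorname{Var}(d).$$
*Over regulations without fines, the bound is $\tfrac12(\Lambda-m)\,\mathbb E[d^2]$.*
3. *If $m=0$, the ban with price $\mathbb E[d]$ minimizes $\mathcal L_\infty$ among all regulations, and the ban alone minimizes it among regulations without fines. In each class, every minimizer makes the same admission decisions as the ban for almost every $(c,d)$.*

The optimal regulation does not use $\theta_0$, whereas the lower bound holds even for a planner who knows $\theta_0$. The ban is therefore also optimal when $\theta_0$ is private and independent of $(c,d)$. Without fines, it is optimal even when the planner knows exactly how prejudiced the firm is.

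For intuition, let $U(c,d)$ be the firm's payoff under some regulation, and suppose that it is smooth. The envelope theorem gives $U_c=\langle p,t\rangle$ and $U_d=-\langle G,t\rangle$. Hence

$$\frac{\partial}{\partial c}\langle G,t\rangle=-\frac{\partial}{\partial d}\langle p,t\rangle. \tag{1}$$

As $c$ runs over the line, any regulation with finite loss must let disadvantaged admissions rise by $\Lambda$. By (1), each unit of prejudice then distorts the use of the proxy by $\Lambda$ in total. The planner can only decide where this distortion falls. The cheapest choice shifts the coefficient on the proxy by the same amount at every $c$ and distorts nothing else. That is exactly what a blinded firm does.

**Remark 2.** Suppose that the planner learns which characteristics are relevant, as in RKLM's audit. Proposition 1 applies with $W$ replaced by that smaller set. So their policy of permitting exactly those characteristics is optimal among all mechanisms in this setting. The audit lowers $\Lambda$, but $\Lambda=0$ only if the remaining characteristics are independent of group. RKLM obtain zero discrimination because their disadvantage condition makes the rankings by $\theta$ and by $-p$ agree.

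## 4 Optimal Regulation with a Finite Audit

### 4.1 The audit and the marginal applicants

We now allow either form of prejudice and an equity preference. The outcome $Y$ is binary, with mean

$$\theta_z=\theta_0+z^\top\phi(W),\qquad z\in Z .$$

The vector $\phi$ consists of $k$ bounded functions. The set $Z\subset\mathbb R^k$ is compact and convex with nonempty interior, and $\theta_z$ is uniformly bounded away from $0$ and $1$. The firm knows $z$.

An *audit* shows the planner $N$ independent training records before she sets the menu. The firm sees them too. The Fisher information of one record is

$$\mathcal I(z)=\mathbb E\big[\phi\phi^\top/(\theta_z(1-\theta_z))\big].$$

Write $d=\bar d-\sigma b$, where $b$ has mean zero and variance one and is independent of $z$ and the records. Holding the distribution of $b$ fixed, we study the limit

$$\sigma\to0,\qquad \bar d=O(\sigma),\qquad \alpha=O(\sigma),\qquad N\sigma^2\to n\in[0,\infty). \tag{2}$$

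In this limit, sampling error and prejudice can both matter. The case $n=0$ includes having no audit.

Let $\Gamma_z$ be $G$ or $G\theta_z$ according to the form of prejudice, and let $\Phi_z=(\phi,\Gamma_z)$. Let $\mathcal V$ be the finite-dimensional span of $\theta_0$, $G$, $G\theta_0$ and the coordinates of $\phi$ and $G\phi$.

**Assumption 1 (Smooth margin).** The restriction of $h$ to $\mathcal V$ is twice continuously differentiable near $\{\theta_z:z\in Z\}$. At each $\theta_z$, its Hessian in the directions $\Phi_z$,

$$H=\begin{pmatrix}H_{\phi\phi}&H_{\phi\Gamma}\\ H_{\Gamma\phi}&V\end{pmatrix},$$

is nonsingular and has $H_{\phi\Gamma}\neq0$.

Appendix A gives a primitive condition for smoothness. Under that condition, $H$ is the covariance matrix of $\Phi_z$ among applicants at the admission cutoff, multiplied by their density. Define

$$\beta=H_{\phi\phi}^{-1}H_{\phi\Gamma},\qquad R^2=H_{\Gamma\phi}\beta/V\in(0,1).$$

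These are the coefficients and the fit of a regression of $\Gamma_z$ on $\phi$ among marginal applicants. We usually suppress their dependence on $z$.

### 4.2 Characterizing the optimal regulation

Let $\hat z$ be the efficient estimator defined in Appendix A. For a rule $t$, let $a(t)=\mathbb E[\Phi_{\hat z}\,t]$, which is $C$ times the average characteristics of those admitted. Let $\hat a$ be its value at a rule that would be first-best if $z=\hat z$.

**Definition 3.** The *quadratic regulation* with positive semidefinite weights $K(\cdot)$ permits every rule and sets

$$F(t)=-(\bar d+\alpha)\langle\Gamma_{\hat z},t\rangle+\tfrac12\,(a(t)-\hat a)^\top K(\hat z)\,(a(t)-\hat a).$$

Let $e$ be the last unit vector of $\mathbb R^{k+1}$. For $n>0$, put $\Sigma=\operatorname{diag}\big((n\mathcal I)^{-1},1\big)$ and let $M$ solve the Lyapunov equation

$$\Sigma HM+MH\Sigma=2ee^\top. \tag{3}$$

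Define

$$K^*=M(I-HM)^{-1},\qquad L_n(z)=\tfrac12\big(V-e^\top HMHe\big),\qquad L_0(z)=\tfrac12VR^2 .$$

Lemma 2 shows that $M$ is unique and that $K^*$ is well defined and positive semidefinite.

**Proposition 2.** *Suppose that Assumption 1 and (2) hold. Let $\pi$ be any continuous prior density on $Z$.*

1. *If $b$ is normal, every sequence of regulations satisfies*
$$\liminf\ \sigma^{-2}\,\mathbb E[\ell]\ \ge\ \int L_n(z)\,\pi(z)\,dz .$$
2. *If $n>0$, the quadratic regulation with weights $K^*$ attains this bound for every distribution of $b$. Moreover, $\sigma^{-2}\mathbb E[\ell\mid z]\to L_n(z)$ at every interior $z$.*
3. *If $n=0$ and prejudice is additive, the conclusions of part 2 hold for the following regulation, which uses no data. The firm must admit by a cutoff on a score $\theta_y+\alpha G$, with $y\in Z$ of its choosing, and it pays $F=-(\bar d+\alpha)\langle G,t\rangle$.*

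The same regulation is thus asymptotically optimal for every continuous prior when prejudice is normal. It is minimax when the planner knows only the mean and variance of prejudice.

With $\alpha=0$, the regulation in part 3 is again a ban with a price. The price alone leaves a loss of $\tfrac12V\sigma^2$ to first order. Adding the ban removes a share $1-R^2$ of this loss, and part 1 says that no mechanism can guarantee more.

The weights $K^*$ do not involve $\alpha$ or $\bar d$. A planner who cares more about equity changes the price and the benchmark $\hat a$, but polices departures from the benchmark in the same way.

### 4.3 The two doctrines

Consider two statistics of the firm's rule:

$$\Delta_I=e^\top(a(t)-\hat a),\qquad \Delta_T=(-\beta^\top,1)\,(a(t)-\hat a).$$

With additive prejudice, $\Delta_I$ is the number of disadvantaged admits relative to the benchmark. It measures disparate impact. The statistic $\Delta_T$ measures disparate treatment. If $p$ lies in the span of $\phi$, then $\beta^\top\phi=p$ (Appendix A), and $\Delta_T$ is the departure from the benchmark of

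$$\mathbb E[(G-p)t]=\mathbb E\big[p(1-p)\{\mathbb E[t\mid G=1,W]-\mathbb E[t\mid G=0,W]\}\big].$$

This is the gap in admission rates between otherwise identical applicants.

A fine on $\Delta_T^2$ alone becomes a ban as its weight grows, and a fine on $\Delta_I^2$ alone becomes a quota. Their limiting losses are

$$L_{\rm ban}=\tfrac12VR^2,\qquad L_{\rm quota}=\frac{H_{\Gamma\phi}\,\mathcal I^{-1}H_{\phi\Gamma}}{2nV}.$$

**Proposition 3.** *For $n>0$,*

$$\frac1{L_n}\ \ge\ \frac1{L_{\rm ban}}+\frac1{L_{\rm quota}},$$

*with equality if and only if $\mathcal I\beta$ is proportional to $H_{\phi\phi}\beta$. In that case, with $r=L_{\rm quota}/L_{\rm ban}$, the quadratic part of the optimal fine is*

$$\frac{1}{2VR^2}\left[\frac{\Delta_I^2}{r}+2\Delta_I\Delta_T+\frac{r\,\Delta_T^2}{1-R^2}\right]. \tag{4}$$

Equality always holds when only one coefficient is in doubt, as in Section 3. It also holds when the audit is equally informative about every direction that matters at the margin, that is, when $\mathcal I=H_{\phi\phi}/\kappa$ for some $\kappa>0$. In the latter case, for any number of characteristics,

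$$L_n=\frac{\tfrac12VR^2}{1+nV/\kappa}.$$

Formula (4) shows that the two doctrines are substitutes. With little data, $r$ is large, so disparate treatment is all but prohibited and disparate impact is only priced. With much data, $r$ is small, so the quota tightens and the penalty on disparate treatment fades.

**Example 1 (continued).** Suppose that credit files explain a quarter of the variation in group membership among marginal borrowers. Without an audit, the ban removes three quarters of the loss that a price would leave. Now take an audit just large enough that a quota does as well as the ban. Replacing the ban by the quota gains nothing, but the optimal fine at least halves the remaining loss.

Outside the equality case, the optimal fine may involve all $k+1$ statistics. Little is lost by using only a few.

**Proposition 4.** *For every $n>0$, interior $z$ and integer $j\ge1$, there are weights of rank at most $j$ whose quadratic regulation has limiting loss at $z$ of at most $\big(1+\tfrac1{2j}\big)L_n(z)$.*

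The factor does not depend on the number of characteristics, their correlations or the size of the audit. This supports the targeted explanations proposed by Blattner, Nelson and Spiess (2021), now against the benchmark of all mechanisms.

### 4.4 Connections to previous work

Weitzman (1978) showed that a quadratic schedule mixing prices and quantities is optimal in a linear-quadratic model of regulation. Gerster and Kramm (2024) and Kang (2024) derive optimal nonlinear taxes on a single good when the wedge to be corrected is private. Kang also writes the loss as a Bregman divergence, as we do. Jacobsen, Knittel, Sallee and van Benthem (2020) use an $R^2$ to measure the cost of imperfect taxes.

With a single good, incentive compatibility requires only monotonicity. Here it also requires the symmetry (1), which is the source of the Lyapunov equation. Jehiel and Moldovanu (2001) identified such symmetry conditions as an obstacle to efficient implementation. We compute their exact cost in the screening problem.

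In delegation, Frankel (2014) shows that quotas are max-min optimal against unknown bias, and Frankel (2021) studies a biased hiring manager whose acceptance rates can be tied to test scores. Frankel (2016) and a recent preprint (arXiv:2612.31995) give conditions under which a half-space constraint is optimal. Kleiner (2026) gives general optimality conditions for multidimensional delegation without transfers.

Our lower bound combines two known techniques. One is integration by parts of the agent's indirect utility (Rochet, 1987; Rochet and Choné, 1998). The other is the score argument behind the van Trees inequality (Gill and Levit, 1995). To our knowledge, their combination and Propositions 1–4 are new.

## 5 Conclusion

We studied how to regulate a better informed and possibly prejudiced firm when any mechanism is available. Without data, the optimum is a ban on disparate treatment and a price on disparate impact. With a finite audit, it is an explicit quadratic fine, which in a leading case combines the same two doctrines.

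Three questions remain open. We have not found the optimum for a finite audit when prejudice is large, when fines are unavailable, or when the number of characteristics grows with the audit.

# Appendix

## A Preliminaries

Write $t^w$ for any maximizer of $\langle w,\cdot\rangle$. One exists because the set of rules is convex and weakly compact in $L^2$. For any rule $t$ and bounded function $\xi$,

$$\ell=h(v^*)-h(v^*+\xi)+\langle\xi,t\rangle+\big[h(v^*+\xi)-\langle v^*+\xi,t\rangle\big], \tag{5}$$

and the bracket is nonnegative.

Under any menu, the firm's payoff $U=\max(\langle v,t\rangle-F)$ is Lipschitz in $v$. Suppose that $v$ depends smoothly on a parameter. Then $U$ is differentiable in that parameter almost everywhere, and at such points the chosen rule satisfies

$$\partial_iU=\langle\partial_iv,t\rangle. \tag{6}$$

This holds because the payoff from keeping the same menu item lies below $U$ and touches it at the given parameter.

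### A.1 The smooth margin

Suppose that $\theta_0$ has a conditional density given $(G,\phi)$ that is continuous and uniformly bounded. Suppose also that $\theta_z$ has density $f>0$ at its cutoff $\tau$.

By duality, $h(v)=\min_x\{Cx+\mathbb E(v-x)_+\}$. Each $v\in\mathcal V$ near $\theta_z$ equals $\theta_0$ times a function of $G$ that is close to one, plus a function of $(G,\phi)$. Conditioning on $(G,\phi)$ shows that $\mathbb E(v-x)_+$ is $C^2$ in $(v,x)$. Its second derivative at $(\theta_z,\tau)$ in the direction $(w,x')$ is $f\,\mathbb E[(w-x')^2\mid\theta_z=\tau]$. By the implicit function theorem, $h$ is $C^2$, with Hessian form

$$H(w,w')=f\operatorname{Cov}(w,w'\mid\theta_z=\tau).$$

From here on we use only Assumption 1, and $H(\cdot,\cdot)$ denotes the Hessian form on $\mathcal V$ at $\theta_z$.

If $v$ depends only on $W$, it has a blind maximizer, so $\langle G-p,t^v\rangle=0$. When $p$ is in the span of $\phi$, differentiating this identity in the directions $\phi$ gives $H(G-p,\phi_i)=0$ for each $i$. With additive prejudice, it follows that $\beta^\top\phi=p$.

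**Lemma 1.** *For $v$ in a fixed small neighborhood of $\{\theta_z:z\in Z\}$ and all $w,\xi\in\mathcal V$,*

$$h(w)-h(v)-\langle w-v,t^v\rangle=O(|w-v|^2),\qquad h(v)-\langle v,t^w\rangle=O(|w-v|^2),$$

$$\langle\xi,t^w-t^v\rangle=O(|\xi|\,|w-v|).$$

*As $v,w\to\theta_z$, the first two expressions equal $\frac12H(w-v,w-v)+o(|w-v|^2)$, and the third equals $H(\xi,w-v)+o(|\xi|\,|w-v|)$.*

*Proof.* Where $h$ is differentiable, $\langle\cdot,t^v\rangle$ is its gradient. Also $h(v)-\langle v,t^w\rangle=h(v)-h(w)-\langle v-w,t^w\rangle$. For $w$ near $v$, apply Taylor's theorem. For $|w-v|$ bounded away from zero, the bounds follow from $0\le t\le1$. □

### A.2 The estimator

Let $\tilde z$ be the least squares estimate from the first $\lfloor\sqrt N\rfloor$ records, projected onto $Z$. Let $\hat z$ be the projection onto $Z$ of the average, over the remaining records, of

$$\tilde z+\mathcal I(\tilde z)^{-1}\,\frac{\phi\,(Y-\theta_{\tilde z})}{\theta_{\tilde z}(1-\theta_{\tilde z})}.$$

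Given $\tilde z$, these terms are independent and bounded, with mean exactly $z$. Their covariance tends to $\mathcal I(z)^{-1}$ because $\tilde z$ is consistent. Projection onto $Z$ does not increase the distance to $z$. Hence $\sqrt N(\hat z-z)$ has fourth moments bounded uniformly in $z$. At interior $z$, its second moment matrix tends to $\mathcal I(z)^{-1}$.

## B Proofs of Main Results

### Proof of Proposition 1

Write $h(c)=h(\theta_c)$. Let $A_+$ and $A_-$ be the maximum and minimum of $\langle p,t\rangle$. The function $h(c)$ is convex, and its derivative increases from $A_-$ to $A_+$. Therefore $\int[h'(c+x)-h'(c)]\,dc=x\Lambda$ for every $x$. Integrating in $x$ gives, for every $\delta$,

$$\int[h(c)-h(c-\delta)-\delta h'(c-\delta)]\,dc=\tfrac12\Lambda\delta^2,\qquad \int[h(c)-h(c-\delta)-\delta h'(c)]\,dc=-\tfrac12\Lambda\delta^2. \tag{7}$$

The second integrand is nonpositive.

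**Step 1: The ban.** For blind rules, $\langle G,t\rangle=\langle p,t\rangle$. With $\delta=d-s$, the firm therefore maximizes $\langle\theta_{c-\delta},t\rangle$, and some blind rule attains $h(c-\delta)$. For almost every $c$, its choice has $\langle p,t\rangle=h'(c-\delta)$. The loss is then the first integrand in (7), which proves part 1.

**Step 2: Extreme values of $c$.** We claim that if $c_i\to+\infty$ and rules $t_i$ have losses $\ell_i\to0$ at $c_i$, then

$$\limsup|\langle G,t_i\rangle-A_+|\le m/4 .$$

Let $t$ be a weak limit point of $(t_i)$. For every rule $t'$,

$$\langle\theta_0+c_ip,\ t_i-t'\rangle\ge-\ell_i .$$

Dividing by $c_i$ shows that $t$ maximizes $\langle p,\cdot\rangle$. If $t'$ also maximizes it, then $\langle p,t_i-t'\rangle\le0$, so $\langle\theta_0,t-t'\rangle\ge0$. Thus $t$ admits applicants in the lexicographic order of $(p,\theta_0)$.

It follows that $t$ is a function of $W$, except possibly on one level set of $(p,\theta_0)$. That set has mass at most $m$ and contributes at most $m\,p(1-p)\le m/4$ to $|\langle G-p,t\rangle|$. This proves the claim. The same argument applies as $c_i\to-\infty$, with $A_-$ in place of $A_+$.

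**Step 3: Integrating the envelope condition.** Take $T\to\infty$ and regulations, possibly depending on $T$, with $\mathcal L_T$ bounded. Choose $c_+\in[T/2,T]$ and $c_-\in[-T,-T/2]$ with $\mathbb E_d[\ell(c_\pm,d)]\to0$. Let $Q(c,d)=\langle G,t(c,d)\rangle$. By Step 2 and Markov's inequality,

$$\big(|Q(c_\pm,d)-A_\pm|-m/4\big)_+\to0\quad\text{in probability.} \tag{8}$$

Put $\delta=d-\mathbb E[d]$ for general regulations and $\delta=d$ for regulations without fines. Let $D(c,d)=h(c)-U(c,d)$. By (6), $\partial_cD=h'(c)-\langle p,t\rangle$ almost everywhere. Taking $\xi=-\delta p$ in (5) gives

$$\ell=[h(c)-h(c-\delta)-\delta h'(c)]+\delta\,\partial_cD+X,\qquad X=h(c-\delta)-\langle\theta_{c-\delta},t\rangle\ge0 .$$

Integrate over $[c_-,c_+]$ and use (7):

$$\mathcal L_T\ \ge\ -\tfrac12\Lambda\,\mathbb E[\delta^2]+\mathbb E[\delta D(c_+,d)]-\mathbb E[\delta D(c_-,d)]+\int_{c_-}^{c_+}\mathbb E[X]\,dc. \tag{9}$$

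**Step 4: The boundary terms.** We show that

$$\mathbb E[\delta D(c_+,d)]-\mathbb E[\delta D(c_-,d)]\ \ge\ (\Lambda-m/2)\,\mathbb E[\delta^2]-o(1). \tag{10}$$

Without fines, $D=\ell+dQ$. Since $d$ is bounded, (10) follows from (8).

With fines, let $d'$ be an independent copy of $d$. Then

$$\mathbb E[\delta D(c,d)]=\tfrac12\,\mathbb E\big[(d-d')\,(U(c,d')-U(c,d))\big].$$

Each of the two types could choose the other's menu item. Hence $U(c,d')-U(c,d)$ lies between $(d-d')Q(c,d)$ and $(d-d')Q(c,d')$. Since $\frac12\mathbb E[(d-d')^2]=\mathbb E[\delta^2]$, (8) gives

$$\mathbb E[\delta D(c_+,d)]\ge(A_+-m/4)\,\mathbb E[\delta^2]-o(1),\qquad \mathbb E[\delta D(c_-,d)]\le(A_-+m/4)\,\mathbb E[\delta^2]+o(1).$$

This proves (10). Together, (9) and (10) prove part 2.

**Step 5: Uniqueness.** Let $m=0$ and fix a regulation with $\mathcal L_\infty<\infty$. By (9), (10) and monotone convergence,

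$$\mathcal L_\infty\ge\tfrac12\Lambda\,\mathbb E[\delta^2]+\int\mathbb E[X]\,dc .$$

So the ban is optimal, and every minimizer has $X=0$ almost everywhere. That is, it chooses a maximizer for $\theta_{c-\delta}$.

The law of $(\theta_0,p)$ has no atoms, so it gives positive mass to at most countably many lines. Hence $\theta_c$ has no atoms for all but countably many $c$. For those $c$ the maximizer is unique, and it is the rule chosen under the ban. □

### Proof of Proposition 2

We begin with two lemmas. Let $J=\operatorname{diag}(n\mathcal I,1)$, so that $J=\Sigma^{-1}$ when $n>0$. For symmetric $M'$ and antisymmetric $\Omega$, define

$$L[M']=\tfrac12\operatorname{tr}\big[(ee^\top-M'H)^\top H\,(ee^\top-M'H)\,\Sigma\big],\qquad \Psi(z,\Omega)=e^\top H\Omega e-\tfrac12\operatorname{tr}(\Omega^\top H\Omega J).$$

The first will be the loss of a quadratic regulation. The second will be a lower bound on the loss of every regulation.

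**Lemma 2.**

*(a) For $n>0$, equation (3) has a unique solution. The matrix $B=H^{1/2}MH^{1/2}$ is positive semidefinite, with trace one and all eigenvalues below one. The matrix $K^*$ is positive semidefinite and continuous in $z$, and $(I+K^*H)^{-1}K^*=M$.*

*(b) For $n>0$, $L[M]=L_n$, and $L[M']>L_n$ for every other symmetric $M'$.*

*(c) For $n\ge0$ and each $z$, some antisymmetric $\Omega$ has $\Psi(z,\Omega)=L_n(z)$.*

*Proof.* Put $S=H^{1/2}\Sigma H^{1/2}$ and $g=H^{1/2}e$. Equation (3) reads $SB+BS=2gg^\top$. Since $S$ is positive definite, its unique solution is

$$B=2\int_0^\infty \exp(-xS)\,gg^\top \exp(-xS)\,dx .$$

This is positive semidefinite and continuous in $z$, with trace $g^\top S^{-1}g=e^\top Je=1$.

If one were an eigenvalue, then $B=uu^\top$ for a unit vector $u$. The equation would force $u$, $Su$ and $g$ to be parallel. Then $He$ would be parallel to $e$, contradicting $H_{\phi\Gamma}\ne0$. Finally, $K^*=H^{-1/2}B(I-B)^{-1}H^{-1/2}$ and $I+K^*H=(I-MH)^{-1}$. This proves (a).

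Let $\Omega=(ee^\top-MH)\Sigma$. Since $\Sigma e=e$, equation (3) says exactly that $\Omega$ is antisymmetric. An antisymmetric matrix has zero trace against a symmetric one, so

$$\operatorname{tr}(\Omega^\top H\Omega J)=\operatorname{tr}(\Omega^\top Hee^\top)-\operatorname{tr}(\Omega^\top HMH)=e^\top H\Omega e=2L_n .$$

Hence $L[M]=\Psi(z,\Omega)=L_n$.

For $M'=M+E$, the cross term in $L[M']$ is $-\operatorname{tr}(\Omega^\top HEH)=0$. The remaining term, $\frac12\operatorname{tr}(HEHEH\Sigma)$, is positive unless $E=0$. This proves (b), and (c) for $n>0$.

For $n=0$, let $\bar\beta=(\beta^\top,0)^\top$ and $\Omega=\bar\beta e^\top-e\bar\beta^\top$. Then $\Psi=H_{\Gamma\phi}\beta-\frac12\beta^\top H_{\phi\phi}\beta=L_0$. □

**Lemma 3.** *Let $n>0$ and let $K(\cdot)$ be bounded and positive semidefinite. Under the quadratic regulation, $\sigma^{-2}\mathbb E[\ell\mid z]$ is bounded uniformly in $z$. At each interior $z$ where $K$ is continuous, it converges to $L[M']$, where $M'=(I+KH)^{-1}K$.*

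*Proof.* Let $\omega=((z-\hat z)/\sigma,\ b)$ and $\zeta=1+|\omega|$. By Appendix A.2, $\zeta^2$ is uniformly integrable, with mean bounded uniformly in $z$. At interior $z$, $\mathbb E[\omega\omega^\top]\to\Sigma$.

Put $u=v+(\bar d+\alpha)\Gamma_{\hat z}$ and $\hat v=\theta_{\hat z}+\alpha\Gamma_{\hat z}$. Then

$$u-v^*=\sigma b\,\Gamma_z+O(\sigma^2\zeta),\qquad v^*-\hat v=(z-\hat z)^\top\phi+O(\sigma^2\zeta). \tag{11}$$

The firm maximizes $\langle u,t\rangle-\frac12(a(t)-\hat a)^\top K(\hat z)(a(t)-\hat a)$. This objective is concave and weakly continuous, so a maximizer $t$ exists. By the first-order condition, $t$ maximizes $\langle x,\cdot\rangle$, where

$$x=u-\Phi_{\hat z}^\top y,\qquad y=K(\hat z)(a(t)-\hat a).$$

The firm could have chosen $t^u$, so its quadratic penalty is at most that of $t^u$. By Lemma 1 and (11), $a(t^u)-\hat a=O(\sigma\zeta)$. Hence $y$ and $x-v^*$ are $O(\sigma\zeta)$, and Lemma 1 gives $\ell=O(\sigma^2\zeta^2)$. This proves the uniform bound.

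On any event where $\zeta$ is bounded, (11) gives $x-\hat v=\Phi_z^\top(\sigma\omega-y)+o(\sigma)$. By Lemma 1,

$$y=KH(\sigma\omega-y)+o(\sigma),\qquad\text{so}\qquad y=\sigma M'H\omega+o(\sigma).$$

Thus $x-v^*=\sigma\Phi_z^\top(ee^\top-M'H)\omega+o(\sigma)$. Using Lemma 1 again,

$$\sigma^{-2}\ell=\tfrac12\,\omega^\top(ee^\top-M'H)^\top H(ee^\top-M'H)\,\omega+o(1).$$

Uniform integrability allows us to take expectations. □

We now prove the proposition.

**Step 1: An identity for every regulation.** Let $b$ be normal. Suppose first that $\pi$ is smooth, with compact support in the interior of $Z$. Let $\nabla$ and $\partial_i$ denote derivatives in the coordinates $(z/\sigma,b)$. Let $q$ be the joint density of these coordinates and the records, and put

$$\eta=-\nabla\log q=\left(-\sigma\frac{\nabla_z\pi}{\pi}-\sigma\sum_{i=1}^N\frac{\phi(W_i)\,(Y_i-\theta_z(W_i))}{\theta_z(W_i)(1-\theta_z(W_i))},\ \ b\right).$$

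Fix an antisymmetric matrix $\Omega$ and define $\xi=\sum_i(\Omega\eta)_i\,\partial_iv\in\mathcal V$. We claim that under every regulation,

$$\mathbb E\langle\xi,t\rangle=0. \tag{12}$$

Fix the records, and with them the menu. By (6), $q\,\langle\xi,t\rangle=-\nabla U^\top\Omega\nabla q$ almost everywhere. The function $U$ is locally Lipschitz with polynomial growth. The density $q$ is smooth, with compact support in $z$ and Gaussian decay in $b$. Integration by parts therefore gives

$$-\int\nabla U^\top\Omega\nabla q=\int U\sum_{i,j}\Omega_{ij}\,\partial_i\partial_jq=0,$$

because $\Omega$ is antisymmetric. Integrating over the records proves (12).

**Step 2: The information inequality.** Identity (12) also holds for the unregulated firm, which chooses $t^v$. Together with (5), this shows that every regulation satisfies

$$\mathbb E[\ell]\ \ge\ \mathbb E\langle\xi,t^v-t^{v^*}\rangle-\mathbb E\big[h(v^*+\xi)-h(v^*)-\langle\xi,t^{v^*}\rangle\big]. \tag{13}$$

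The right side does not depend on the regulation. To find its limit, note that for both forms of prejudice,

$$\xi=\sigma\Phi_z^\top\Omega\eta+O\big(\sigma^2(1+|b|)|\eta|\big),\qquad v-v^*=(\sigma b-\bar d-\alpha)\,\Gamma_z .$$

A smooth density with compact support has $|\nabla_z\pi|^2/\pi$ bounded. So the prior's contribution to $\eta$ tends to zero in $L^2$. Given $z$, the records' contribution has mean zero, covariance $N\sigma^2\mathcal I\to n\mathcal I$ and bounded fourth moments. Both are independent of $b$. It follows that $(1+|b|)^2|\eta|^2$ is uniformly integrable, and that

$$\mathbb E[\eta\mid z]\to0,\qquad \mathbb E[b\eta\mid z]=e,\qquad \mathbb E[\eta\eta^\top\mid z]\to J\qquad\text{in }L^1(\pi).$$

By Lemma 1, after division by $\sigma^2$, the two expectations in (13) converge to $\int e^\top H\Omega e\,\pi$ and $\frac12\int\operatorname{tr}(\Omega^\top H\Omega J)\,\pi$. Hence

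$$\liminf\sigma^{-2}\mathbb E[\ell]\ \ge\ \int\Psi(z,\Omega)\,\pi(z)\,dz. \tag{14}$$

**Step 3: General priors.** Let $\pi$ be continuous and let $\varepsilon>0$. By Lemma 2(c) and continuity, the relatively open sets $\{z:\Psi(z,\Omega)>L_n(z)-\varepsilon\}$ cover $Z$ as $\Omega$ varies.

Choose a smooth $\tilde\pi$ with $0\le\tilde\pi\le\pi$, compact support in the interior of $Z$ and mass at least $1-\varepsilon$. Use a smooth partition of unity to write $\tilde\pi$ as a finite sum of terms, each supported in one of these sets. Apply (14) to each normalized term with its own $\Omega$, and add. Since $\ell\ge0$,

$$\liminf\sigma^{-2}\mathbb E[\ell]\ge\int(L_n-\varepsilon)\,\tilde\pi .$$

Letting $\varepsilon\to0$ proves part 1.

**Step 4: Attainment with an audit.** Apply Lemma 3 with $K=K^*$. By Lemma 2, the limit at each interior $z$ is $L[M]=L_n(z)$. The boundary of $Z$ is a null set, so dominated convergence proves part 2.

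**Step 5: Attainment without an audit.** Let $t_y$ maximize $\langle\theta_y+\alpha G,\cdot\rangle$. Net of the price, the firm chooses $y\in Z$ to maximize $\langle u,t_y\rangle$, where $u=v^*+\sigma bG$. This objective is continuous in $y$. Since the firm could have chosen $y=z$,

$$\ell=\langle v^*,t_z-t_y\rangle\le\sigma b\,\langle G,t_y-t_z\rangle=O(\sigma|b|\,|y-z|).$$

For small $\alpha$, the function $y\mapsto h(\theta_y+\alpha G)$ is strongly convex on $Z$, uniformly in $\alpha$. So $\ell$ is at least a positive constant times $|y-z|^2$. Hence $|y-z|=O(\sigma|b|)$ and $\ell=O(\sigma^2b^2)$.

Fix $b$ and an interior $z$. By Lemma 1, the firm minimizes

$$h(u)-\langle u,t_y\rangle=\tfrac12H(w,w)+o(\sigma^2),\qquad w=\sigma bG-(y-z)^\top\phi .$$

Therefore $y-z=\sigma b\beta+o(\sigma)$ and $\sigma^{-2}\ell\to\frac12b^2VR^2$. Dominated convergence proves part 3. □

### Proof of Proposition 3

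Let $w=(-\beta^\top,1)^\top$, so that $Hw=V(1-R^2)e$. Define

$$M_b=\frac{ww^\top}{V(1-R^2)},\qquad M_q=\frac{ee^\top}{V}.$$

These are the limits of $(I+KH)^{-1}K$ for $K=xww^\top$ and $K=xee^\top$ as $x\to\infty$. Write $\bar\beta$ and $\bar\gamma$ for $\beta$ and $H_{\phi\Gamma}/V$ with a zero appended. For $M_\lambda=\lambda M_b+(1-\lambda)M_q$,

$$ee^\top-M_\lambda H=\lambda\,\bar\beta e^\top-(1-\lambda)\,e\bar\gamma^\top .$$

Since $\Sigma$ is block diagonal,

$$L[M_\lambda]=\lambda^2L_{\rm ban}+(1-\lambda)^2L_{\rm quota}.$$

At $\lambda=r/(1+r)$, this equals $(1/L_{\rm ban}+1/L_{\rm quota})^{-1}$. Lemma 2(b) gives the inequality.

By the same lemma, equality holds exactly when $M_\lambda=M$. This means that $(ee^\top-M_\lambda H)\Sigma$ is antisymmetric, which reads

$$(n\mathcal I)^{-1}H_{\phi\Gamma}=rV\beta .$$

Since $H_{\phi\Gamma}=H_{\phi\phi}\beta$, this implies the stated proportionality. Conversely, if $(n\mathcal I)^{-1}H_{\phi\Gamma}=x\beta$ for some $x$, then $L_{\rm quota}=xR^2/2$, so $x=rV$.

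In the equality case, $M=PEP^\top$, where $P$ has columns $e$ and $w$, and

$$E^{-1}=V\operatorname{diag}\big(1+r,\ (1-R^2)(1+1/r)\big).$$

Then $K^*=P(E^{-1}-P^\top HP)^{-1}P^\top$, and

$$E^{-1}-P^\top HP=V\begin{pmatrix}r&-(1-R^2)\\-(1-R^2)&(1-R^2)/r\end{pmatrix}.$$

The inverse of this matrix is

$$\frac1{VR^2}\begin{pmatrix}1/r&1\\1&r/(1-R^2)\end{pmatrix},$$

which gives (4). □

### Proof of Proposition 4

Use the notation of Lemma 2 and work in an orthonormal eigenbasis of $B$, with eigenvalues $\mu_i$. The diagonal of $SB+BS=2gg^\top$ gives $\mu_iS_{ii}=g_i^2$.

Put $x_i=|g_i|\sqrt{\mu_i/V}$ and order the basis so that $x_1\ge x_2\ge\cdots$. Since $\sum_i\mu_i=1$ and $\sum_ig_i^2=V$, the Cauchy–Schwarz inequality gives $\sum_ix_i\le1$.

Let $B_j$ keep the first $j$ eigenvalues of $B$ and set the rest to zero. Define

$$K_j=H^{-1/2}B_j(I-B_j)^{-1}H^{-1/2}.$$

This matrix is positive semidefinite and has rank at most $j$. By Lemma 3, its limiting loss is

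$$L[H^{-1/2}B_jH^{-1/2}]=\tfrac12\big(V-2g^\top B_jg+\operatorname{tr}(B_j^2S)\big)=\frac V2\Big(1-\sum_{i\le j}x_i^2\Big).$$

This exceeds $L_n$ by $\frac V2\sum_{i>j}x_i^2$. On the other hand,

$$\frac{2L_n}{V}=1-\sum_ix_i^2\ \ge\ 2\sum_{i'<i}x_{i'}x_i\ \ge\ 2j\sum_{i>j}x_i^2 .$$

The excess is therefore at most $L_n/(2j)$. □
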